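# Exhaustive dimension folding at the minimax rate, and the predictors for which folding is unbiased

Claude

*Autonomous unpublished manuscript*

The Kronecker envelope theorem of Li, Kim and Altman (2010) places the envelope of an inverse-regression matrix inside the central dimension-folding subspace. We strengthen it in three ways. First, we construct an envelope that equals this subspace for every response, using only first conditional moments and linearity conditions. Second, for a $p_1\times\cdots\times p_u$ predictor with unknown, possibly nonseparable covariance, we recover the dimensions of the subspace and estimate it at the minimax rate $\{(p_1+\cdots+p_u)/n\}^{1/2}$. Third, we describe the predictors for which folded sliced inverse regression is unbiased for all responses. Their low-dimensional cores must be elliptical within each block of modes over which the covariance factorizes.

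**1. Introduction.** Brain recordings, images and similar measurements arrive as arrays, and a study often has fewer subjects than one array has entries. Dimension folding, due to Li, Kim and Altman (2010; henceforth LKA), reduces such a predictor $X$ mode by mode. It seeks the smallest subspace of the form $K=K_1\otimes\cdots\otimes K_u$ for which

$$Y\perp\!\!\!\perp X\mid P_KX. \tag{1}$$

This is the central dimension-folding subspace, denoted here by $S$.

Theorem 2 of LKA says that if a random matrix has its columns in the central subspace of $\operatorname{vec}(X)$, then its Kronecker envelope is contained in $S$. Their Theorem 3 recovers that envelope from a population objective function. These results yield folded versions of sliced inverse regression (SIR; Li, 1991), sliced average variance estimation (SAVE) and directional regression (DR). The inclusion can be strict, no sample size is specified, and the conditions on $X$ are only sufficient. We address all three points.

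Theorem 1 obtains equality. We apply folded-SIR to the augmented response $(Y,\langle T,X\rangle)$, where $T$ is a low-rank array, and discount the directions contributed by $T$. If the linearity condition holds at the small Kronecker subspaces containing $S$, what remains is exactly $S$. No constant variance, coverage or smoothness condition is needed.

Theorem 2 gives the finite-sample version. For fixed core dimensions, a sample size of order $p_1+\cdots+p_u$ suffices, although the covariance matrix has order $p_1\cdots p_u$ and is neither known nor separable. The rate has no logarithmic factor and is minimax. It also holds for the three original envelopes under the conditions of LKA.

Theorems 3 and 4 are converses. For a matrix predictor, unbiasedness of folded-SIR for all responses forces either elliptical cores or a separable covariance. For arrays of large dimensions, the possibilities are indexed by partitions of the modes. Unbiasedness of folded-SAVE or folded-DR forces normal cores.

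Among later folding methods, Ding and Cook (2014) and Kapla and Bura (2025) use inverse models with separable second moments, and Ding and Cook (2015) use mode-wise first moments. Xue and Yin (2014) and Sheng and Yuan (2020) avoid linearity conditions in fixed dimension, and Lin, Li and Xue (2025) extend the envelope to nonlinear reductions. High-dimensional rates for low-rank index models are known when the predictor has a known score function or standard normal entries and a low-order moment carries the signal (Yang, Balasubramanian and Liu, 2017; Chen et al., 2025). Damian, Lee and Bruna (2025) and Latourelle-Vigeant and Misiakiewicz (2026) allow arbitrary links with spherical vector predictors. Applied to $\operatorname{vec}(X)$, their methods need at least of order $p_1\cdots p_u$ observations. We know of no earlier exhaustive guarantee below that order with an unknown nonseparable covariance.

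Several ideas come from the vector case. Cook and Li (2002) let the transformed response depend on projections of the predictor. Zhu and Zeng (2006) obtain exhaustiveness from Fourier transforms. Li, Zha and Chiaromonte (2005) and Luo (2018) study second-order methods under ellipticity. Theorem 3 is the folding counterpart of Eaton's (1986) characterization of spherical laws.

Section 2 develops a transport lemma, and Section 3 uses it to prove exhaustiveness. Section 4 treats estimation. Section 5 gives the converses, and Section 6 completes the classification for arrays.

**2. Linearity and transport.** Arrays are elements of $V=\mathbb R^{p_1}\otimes\cdots\otimes\mathbb R^{p_u}$, with the Frobenius inner product and norm. We write $P_K$ for the orthogonal projection onto $K$, and $Q_K=I-P_K$. The matrix of mode-$j$ fibers of $T$ is $T_{(j)}$, and $\mathcal L_j(T)$ is its column space.

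A *Kronecker subspace* $K=K_1\otimes\cdots\otimes K_u$ has *size* $(\dim K_1,\ldots,\dim K_u)$, and $P_KX$ is its *core*. Let $\mathcal R_r$ be the union of the Kronecker subspaces of size at most $r=(r_1,\ldots,r_u)$. Operations on sizes are componentwise.

Throughout, $Y$ is real-valued, $EX=0$, and $\Sigma=\operatorname{var}(X)$ is nonsingular. Put $\langle T,T'\rangle_\Sigma=\langle T,\Sigma T'\rangle$. A subspace satisfying (1) is *sufficient*. Like LKA, we assume in Sections 2–4 that the smallest sufficient subspace $S_{Y|X}$ exists, and we take it to be nonzero. Its Kronecker envelope, the smallest Kronecker subspace containing it, is then

$$S=L_1\otimes\cdots\otimes L_u,\qquad d_j=\dim L_j .$$

We say that $X$ is *linear at* $K$ if $E(X\mid P_KX)$ is linear in $P_KX$. Equivalently, $E(\langle v,X\rangle\mid P_KX)=0$ for all $v\perp_\Sigma K$. For $s,y\in(-\infty,\infty]$, define the least squares coefficients

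$$b(g)=\Sigma^{-1}\operatorname{cov}(X,g),\qquad b_{T,s,y}=b\big(I\{\langle T,X\rangle\le s,\ Y\le y\}\big). \tag{2}$$

DEFINITION 1. A subspace $K$ is *stable* if $E(\langle v,X\rangle\mid Y,P_KX)=0$ for all $v\perp_\Sigma K$.

LEMMA 1. *A subspace $K$ is stable if and only if $b_{T,s,y}\in K$ for all $T\in K$ and all $s,y$. If $K$ is sufficient and $X$ is linear at $K$, then $K$ is stable.*

PROOF. We have $\langle v,b(g)\rangle_\Sigma=E(\langle v,X\rangle g)$, which gives the forward implication. Conversely, the condition on $b_{T,s,y}$ gives $E(\langle v,X\rangle\mid Y,\langle T,X\rangle)=0$ for each $T\in K$. Hence the signed measure $E[\langle v,X\rangle;(Y,P_KX)\in\cdot\,]$ has zero Fourier transform. The last assertion follows from (1). □

The next lemma uses the parallel transport of Kato (1950).

LEMMA 2. *Let $K(\theta)$, $0\le\theta\le1$, be a smooth path of stable subspaces. There is a $\Sigma$-isometry $\Pi:K(0)\to K(1)$, fixing $\bigcap_\theta K(\theta)$ pointwise, such that*

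$$\big(Y,(\langle T,X\rangle)_{T\in K(0)}\big)\overset d=\big(Y,(\langle \Pi T,X\rangle)_{T\in K(0)}\big).$$

*If $K(0)$ is sufficient, so is $K(1)$.*

PROOF. Let $P=P(\theta)$ be the $\Sigma$-orthogonal projection onto $K(\theta)$, and solve $\dot\Pi=[\dot P,P]\Pi$ with $\Pi(0)=I$. The commutator is $\Sigma$-skew, so $\Pi(\theta)$ is an isometry. The identities $P\dot PP=0$ and $[[\dot P,P],P]=\dot P$ show that $\Pi^{-1}P\Pi$ is constant.

Thus, for $T\in K(0)$, the curve $T(\theta)=\Pi(\theta)T$ lies in $K(\theta)$, and $\dot T=\dot PT(\theta)\perp_\Sigma K(\theta)$. A vector common to all the $K(\theta)$ does not move. By stability,

$$\frac d{d\theta}Ee^{iwY+i\langle T(\theta),X\rangle}=iE\big[\langle\dot T,X\rangle e^{iwY+i\langle T(\theta),X\rangle}\big]=0 .$$

This proves the equality in law. If $K(0)$ is sufficient, it follows that $P(Y\le y\mid P_{K(1)}X)$ has the same $L_2$ norm as $P(Y\le y\mid X)$. The former is a projection of the latter, so they are equal. □

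Let $r\ge d$ be a known bound on the size of $S$. Our condition on the predictor is the following.

**(A)** $X$ is linear at every Kronecker subspace that contains $S$ and has size at most $2r$.

EXAMPLE 1. Condition (A) holds in each of these cases.

1. $X$ is elliptical, with any $\Sigma$.
2. After a nonsingular transformation of each mode, the law of $X$ is invariant under orthogonal transformations of each mode. The reflections $2P_{K_j}-I$ then show that $E(X\mid P_KX)=P_KX$.
3. The core $P_SX$ has any law, and the least squares residual of $X$ on it is normal and independent of it. This includes the mixture examples of LKA.

EXAMPLE 2. Let $X$ be a standard normal matrix and $Y=\operatorname{sign}(X_{11}X_{22}X_{33})$. Then $E(X\mid Y)=0$ and $\operatorname{var}(X\mid Y)=I$. The envelopes of folded-SIR, folded-SAVE and folded-DR are all zero, whereas $S$ has size $(3,3)$. Condition (A) holds.

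**3. An exhaustive Kronecker envelope.** We call the array $T$ in (2) a *pilot*. Fix $\kappa\ge1$ such that

$$\kappa^{-1}\|T\|^2\le\|T\|_\Sigma^2\le\kappa\|T\|^2\qquad(T\in\mathcal R_{4r}). \tag{3}$$

For a subspace $L\subseteq\mathbb R^{p_j}$, define

$$\Delta_j(L)=\sup_{T\in\mathcal R_r}\ \sup_{s,y}\ \big\|Q_{L+\mathcal L_j(T)}\,(b_{T,s,y})_{(j)}\big\|. \tag{4}$$

If only $T=0$ were allowed, the smallest zero of $\Delta_j$ would be the $j$th factor of the folded-SIR envelope.

For each $j$, enlarge $L_j$ by one arbitrary orthogonal unit vector, leaving the other factors of $S$ unchanged. Let $\nu_j$ be the joint law of $Y$ and the resulting core, in product orthonormal coordinates. The number of variables in $\nu_j$ depends only on $d$.

THEOREM 1. *Suppose that (A) holds and $p_j>2r_j$ for all $j$. There is $\lambda>0$, depending only on $\kappa$ and $\nu_1,\ldots,\nu_u$, such that*

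$$\Delta_j(L_j)=0,\qquad \Delta_j(L)\ge\lambda\,\|Q_LP_{L_j}\|_{\rm op}\quad\text{whenever }\dim L\le r_j. \tag{5}$$

*In particular, such an $L$ is a zero of $\Delta_j$ if and only if it contains $L_j$.*

PROOF. For $T\in\mathcal R_r$, the subspace $\bigotimes_j\{L_j+\mathcal L_j(T)\}$ contains $S$ and $T$. By (A) and Lemma 1 it contains $b_{T,s,y}$, so $\Delta_j(L_j)=0$. We prove the inequality for $j=1$, and put $\mathcal W=L_2\otimes\cdots\otimes L_u$.

*Step 1: tilting one direction.* Take unit vectors $e\in L_1$ and $a\perp L_1$. For $0\le\theta\le\pi/2$, set

$$K_a=(L_1\oplus\mathbb Ra)\otimes\mathcal W,\qquad c_\theta=e\cos\theta+a\sin\theta,$$

$$K(\theta)=\{(L_1\oplus\mathbb Ra)\cap c_\theta^\perp\}\otimes\mathcal W .$$

Then $K(\theta)\subseteq\mathcal R_r$ and $K(\pi/2)=S$. Since $K_a$ is stable, $b_{T,s,y}\in K_a$ for $T\in K(\theta)$. Define

$$\Lambda(e,a)=\sup_\theta\ \sup_{T\in K(\theta)}\ \sup_{s,y}\|c_\theta^{\top}(b_{T,s,y})_{(1)}\|.$$

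If $\Lambda(e,a)=0$, every $K(\theta)$ is stable by Lemma 1. Lemma 2, run from $\theta=\pi/2$, then makes $K(0)$ sufficient. This is impossible because $K(0)$ is a Kronecker subspace that does not contain $S$. Hence $\Lambda(e,a)>0$.

*Step 2: the linear bound.* Suppose $\delta=\|Q_LP_{L_1}\|_{\rm op}>0$. The leading singular vectors give unit vectors $e\in L_1$ and $c_*\in(L+L_1)\cap L^\perp$ with $P_{L_1}c_*=\delta e$. Since $p_1>2r_1$, there is a unit vector $a\perp L+L_1$. Put

$$c=c_*\cos\theta+\delta a\sin\theta .$$

Then $\|c\|\le1$, $c\perp L$, and the projection of $c$ onto $L_1\oplus\mathbb Ra$ is $\delta c_\theta$. For $T\in K(\theta)$ we therefore have $c\perp L+\mathcal L_1(T)$, and

$$\Delta_1(L)\ge\|c^\top(b_{T,s,y})_{(1)}\|=\delta\,\|c_\theta^\top(b_{T,s,y})_{(1)}\| .$$

Thus $\Delta_1(L)\ge\delta\Lambda(e,a)$.

*Step 3: uniformity in $e$ and $a$.* Let $Z$ and $Z_a$ be the coordinates of $X$ in $S$ and $a\otimes\mathcal W$. Let $R_a$ be the least squares residual of $Z_a$ on $Z$, standardized to identity covariance. Write $R$ for this residual at the vector used to define $\nu_1$.

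The unit sphere of $L_1^\perp$ is connected, so any two subspaces $K_a$ are joined by a path of stable subspaces containing $S$. By Lemma 2, $(Y,Z,R_a)$ has the law of $(Y,Z,OR)$ for some orthogonal $O$. Consequently,

$$(Y,Z,Z_a)\overset d=(Y,Z,H_1Z+H_2R)$$

for some $H=(H_1,H_2)\in\mathcal H$. Here $\mathcal H$ is the set of pairs for which the covariance of $(Z,H_1Z+H_2R)$ has spectrum in $[\kappa^{-1},\kappa]$. This set is compact, and $H_2$ is invertible on it.

Because $b_{T,s,y}\in K_a$, it is also the least squares coefficient on $(Z,Z_a)$. So $\Lambda(e,a)$ is a function $\Lambda(e,H)$ determined by $\nu_1$. We define this function on all of $\mathcal H$ by treating $(Z,H_1Z+H_2R)$ as the whole predictor array. That array is an invertible linear image of $(Z,R)$ which leaves $Z$ unchanged. Its central subspace is therefore still $S_{Y|X}$, and $S$ is still stable. Step 1 gives $\Lambda(e,H)>0$.

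Finally, $\Lambda$ is lower semicontinuous. To see this, write $T$ as the image of $T_0\in S$ under the mode-1 map that sends $e$ to $e\sin\theta-a\cos\theta$ and fixes $L_1\cap e^\perp$. Replace the indicators of $(-\infty,s]$ by all continuous nonincreasing functions $h:\mathbb R\to[0,1]$. The supremum is unchanged, since these functions are mixtures of the indicators and zero, and approximate each indicator pointwise. For fixed $(\theta,T_0,h,y)$, the resulting expression is continuous in $(e,H)$ by dominated convergence.

A positive lower semicontinuous function on a compact set has a positive minimum. Taking the least of these minima over the modes gives $\lambda$. □

Condition (A) asks for linearity at more than one subspace, so it does not follow from the conditions of LKA at a single central subspace. The next section therefore covers their conditions as well. When the response is not specified in advance, (A) follows from the unbiasedness of folded-SIR itself; see Section 5.

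**4. Estimation.**

4.1. *The estimator.* We consider three families of variables $g$, each with an attached pilot.

- $\mathcal F_0$ consists of the indicators in (2), with their pilots $T\in\mathcal R_r$.
- $\mathcal F_1$ consists of the variables $I\{Y\le y\}$, with pilot $0$.
- $\mathcal F_2$ consists of $\mathcal F_1$ and the variables $\langle N,X\rangle[I\{Y\le y\}-P(Y\le y)]$, where $N\in\mathcal R_r$ and $\|N\|\le1$, with pilot $0$.

The coefficients $b(g)$ from $\mathcal F_1$ span the SIR space. The family $\mathcal F_2$ adds the columns of $\Sigma^{-1}\{E(X\otimes X\mid Y)-\Sigma\}$. Since $E\{\Sigma-\operatorname{var}(X\mid Y)\}=\operatorname{var}\{E(X\mid Y)\}$, the resulting space is the SAVE space, which is also the DR space (Li and Wang, 2007).

For $\mathcal F_1$ and $\mathcal F_2$ we impose the conditions of LKA: linearity at $S_{Y|X}$ and, for $\mathcal F_2$, constant conditional variance there. In these two cases, let $S$, $L_j$ and $d_j$ refer to the envelope of the method, assumed nonzero, and take the supremum in (4) over the family. Then (5) holds with

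$$\lambda=\min_j\ \min_{e\in L_j,\|e\|=1}\ \sup_g\|e^\top b(g)_{(j)}\|>0,$$

as is seen by using the vector $c_*$ of Step 2.

Given an i.i.d. sample of size $n$, compute for every $g$ in the family

$$\hat b(g)\in\arg\min_{b\in\mathcal R_{2r}}\sum_{i=1}^n\{g_i-\bar g-\langle b,X_i-\bar X\rangle\}^2 . \tag{6}$$

For $\mathcal F_2$, form $g_i$ with $X_i-\bar X$ and the empirical distribution of $Y$. For an indicator, (6) is the two-slice folded-SIR objective of LKA with its constant term changed, so that $\hat\Sigma^{-1}$ does not appear.

Define $\hat\Delta_j$ by using $\hat b$ in (4). Given a threshold $\tau$, let $\hat d_j$ be the smallest $k\le r_j$ with $\inf_{\dim L=k}\hat\Delta_j(L)\le\tau$, or $r_j$ if there is none. Let $\hat L_j$ have dimension $\hat d_j$ and attain that infimum to within $n^{-1/2}$. Put $\hat S=\bigotimes_j\hat L_j$. The procedure is invariant under translations of $X$, so the mean need not be known.

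4.2. *Rate of convergence.* Put $m=p_1+\cdots+p_u$. In addition to (3), assume the following.

**(B)** The sub-Gaussian norm of $\langle v,X\rangle$ is at most $\kappa$ for every rank-one $v$ of unit norm.

In this subsection, constants depend only on $u$, $r$ and $\kappa$. The usual outer-probability conventions apply to suprema.

THEOREM 2. *Assume (3) and (B). Use $\mathcal F_0$ under the hypotheses of Theorem 1, or $\mathcal F_1$ or $\mathcal F_2$ under the conditions just stated. Let $t\ge1$ and $\epsilon=\{(m+t)/n\}^{1/2}$. There is a constant $C$ such that, if $C\epsilon\le\tau\le\min(1,\lambda/2)$, then with probability at least $1-e^{-t}$,*

$$\hat d_j=d_j\ \text{ for all }j,\qquad \|P_{\hat S}-P_S\|\le C\epsilon/\lambda .$$

For example, take $\mathcal F_0$ and $\tau=(m/n)^{1/4}$, and keep $r$, $\kappa$ and the $\nu_j$ fixed. The error is then $O_P(\sqrt{m/n})$ whenever $m/n\to0$, for every response.

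LEMMA 3. *Let $\mathcal C$ be the class of events in (2) with $T\in\mathcal R_r$. If $\epsilon\le1$, then with probability at least $1-e^{-t}$,*

$$\big|(E_n-E)\{\langle v,X\rangle^k\langle w,X\rangle^lI_A\}\big|\le C\epsilon \tag{7}$$

*for all $A\in\mathcal C$, all $k,l\in\{0,1\}$ and all unit $v,w\in\mathcal R_{4r}$.*

PROOF. Write $T$ in terms of a core and $u$ factor matrices. Then $\langle T,x\rangle-s$ is a polynomial of degree $u+1$ in $q\le Cm$ parameters. Any $N\ge q$ such polynomials have at most $(CN/q)^q$ sign patterns (Warren, 1968). Hence $\mathcal C$ has VC dimension at most $Cm$.

Fix rank-one unit $v,w$. The variable $\zeta=\langle v,X\rangle^k\langle w,X\rangle^l$ has sub-exponential norm at most $C$. Let $F=\sup_A|(E_n-E)\zeta I_A|$. The VC entropy bound and the maximal inequality with envelope $|\zeta|$ give $EF\le C\|\zeta\|_{L_2}\sqrt{m/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

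The $i$th Doob martingale difference of $F$ is bounded in absolute value by $(|\zeta_i|+E|\zeta|)/n$. Bernstein's inequality for martingales therefore gives

$$P\{F>EF+C\sqrt{z/n}+Cz/n\}\le e^{-z}.$$

The quantity $F$ is a seminorm in each of the at most $2u$ vector factors of $v$ and $w$ on which it depends. Its supremum is thus at most twice its maximum over a product of $1/(4u)$-nets, which has at most $e^{Cm}$ points. A union bound with $z=t+C'm$ proves (7) for rank-one arrays. Every unit array in $\mathcal R_{4r}$ is a combination of at most $\prod_j4r_j$ unit rank-one arrays with coefficients bounded by one. □

PROOF OF THEOREM 2. Work on the event of Lemma 3. For each $g$, the coefficient $b=b(g)$ lies in $\mathcal R_{2r}$. Also $\|b\|_\Sigma^2\le\operatorname{var}(g)\le C$, so $\|b\|\le C$.

Let $\hat\gamma$ be the sample covariance of $X$ and $g$. For unit $v,w\in\mathcal R_{4r}$, the quantities $\langle v,\hat\Sigma w\rangle$ and $\langle v,\hat\gamma\rangle$ are fixed polynomials in the sample moments of (7). They therefore differ from $\langle v,\Sigma w\rangle$ and $\langle v,\Sigma b\rangle$ by at most $C\epsilon$. When the constant in the theorem is large enough, $\langle v,\hat\Sigma v\rangle\ge1/(2\kappa)$. Since $\mathcal R_{2r}$ is closed, the minimum in (6) exists.

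Put $D=\hat b-b\in\mathcal R_{4r}$. Comparing the objective at $\hat b$ and at $b$ gives

$$\|D\|^2/(2\kappa)\le\langle D,\hat\Sigma D\rangle\le2\langle D,\hat\gamma-\hat\Sigma b\rangle\le C\epsilon\|D\| .$$

Thus $\sup_g\|\hat b(g)-b(g)\|\le C_1\epsilon$, and so $\sup_L|\hat\Delta_j(L)-\Delta_j(L)|\le C_1\epsilon$.

Take the constant in the theorem larger than $C_1$. By (5), $\hat\Delta_j(L_j)\le C_1\epsilon<\tau$. If $\dim L<d_j$, then $\hat\Delta_j(L)\ge\lambda-C_1\epsilon>\tau$. Hence $\hat d_j=d_j$, and

$$\lambda\|P_{\hat L_j}-P_{L_j}\|_{\rm op}\le\Delta_j(\hat L_j)\le(2C_1+1)\epsilon .$$

Sum over the modes and note that $P_{\hat S}-P_S$ has rank at most $2\prod_jr_j$. □

4.3. *Optimality.* A standard application of Fano's inequality shows that the rate cannot be improved, even when the link and $\Sigma$ are known.

PROPOSITION 1. *Let $X$ have independent standard normal entries, and let $p_j>2d_j$. Let $Y=h(Z)+\varepsilon$, where $Z$ is a core of size $d$ in product orthonormal coordinates and $\varepsilon$ is independent standard normal noise. Suppose that $h$ is Lipschitz and no smaller Kronecker subspace is sufficient. Then every estimator satisfies, for some choice of the coordinates,*

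$$P\big\{\|P_{\hat S}-P_S\|\ge c\min(1,\sqrt{m/n})\big\}\ge1/4,$$

*where $c>0$ depends only on $h$ and $d$.*

PROOF. Suppose $p_1$ is the largest dimension. Choose unit vectors $a_1,\ldots,a_M\perp L_1$ at mutual distances at least $1/2$, with $M\ge4$ and $\log M\ge cp_1$. For $\delta\le1/2$, replace one basis vector $e$ of $L_1$ by $(1-\delta^2)^{1/2}e+\delta a_i$. The resulting projections are at least $\delta/3$ apart. The Kullback–Leibler divergences between the sample laws are at most $Cn\delta^2$. Fano's inequality applies with $\delta^2=\min\{1/4,\log M/(4Cn)\}$. □

All these alternatives have the same $\kappa$ and the same $\nu_j$.

**5. Predictors for which folding is unbiased.** We now fix the law of $X$, let the response vary, and assume $1\le r_j<p_j$.

DEFINITION 2. A method based on a random matrix $U$ is *unbiased at level* $r$ if $\operatorname{span}(U)\subseteq K$ almost surely for every Kronecker subspace $K$ of size $r$ and every response for which $K$ is sufficient.

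This is the conclusion of the envelope theorem, required for all responses. Let $\phi(T)=Ee^{i\langle T,X\rangle}$, which is twice continuously differentiable. For a real function $f$, define its $\Sigma$-gradient $G$ by $df_T(v)=\langle G(T),v\rangle_\Sigma$.

Taking $Y$ to be a one-to-one Borel function of $P_KX$ shows that folded-SIR is unbiased at level $r$ exactly when $X$ is linear at every such $K$. Since $d\phi_T(v)=iE(\langle v,X\rangle e^{i\langle T,X\rangle})$, this is equivalent to

$$G(K)\subseteq K\quad\text{for every Kronecker subspace }K\text{ of size }r, \tag{8}$$

for both $f=\operatorname{Re}\phi$ and $f=\operatorname{Im}\phi$. Condition (8) passes to intersections, and so to all smaller sizes. In particular, unbiasedness of folded-SIR at level $2r$ implies (A).

5.1. *The classification.* For a set $B$ of modes, write $V_B=\bigotimes_{j\in B}\mathbb R^{p_j}$ and $K_B=\bigotimes_{j\in B}K_j$. Let $\pi$ be the finest partition of the modes for which $\Sigma=\bigotimes_{B\in\pi}\Sigma_B$, with positive definite factors. It exists because factorizations over two partitions give one over their common refinement.

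DEFINITION 3. The core $P_KX$ is *$\pi$-elliptical* if the restriction of $\phi$ to $K$ is invariant under all maps $\bigotimes_{B\in\pi}O_B$, where $O_B$ is a rotation of $K_B$ in the inner product $\Sigma_B$.

THEOREM 3. *Suppose either that $u=2$ and $r_1=r_2$, or that all $r_j\ge5$ and all $p_j\ge p_0$, where $p_0$ depends only on $u$ and $r$.*

1. *If folded-SIR is unbiased at level $r$, then every core of size $r$ is $\pi$-elliptical.*
2. *If $r+2\le p$ and every core of size $r+2$ is $\pi$-elliptical, then folded-SIR is unbiased at level $r$.*
3. *If $\pi$ has one block, then folded-SIR is unbiased at level $r$ if and only if $E(X\mid\langle T,X\rangle)$ is linear for every $T\in\mathcal R_r$.*

In case 3, unbiasedness makes $X$ linear at every subspace contained in $\mathcal R_r$. So when the covariance has no Kronecker factor, the hypothesis of LKA's theorem for folded-SIR must hold for all responses if its conclusion does. With a separable covariance there is more freedom. A matrix uniform on the operator-norm ball satisfies (8), yet its $2\times2$ cores are not elliptical, since their supports are not ellipsoids.

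The proof differentiates (8). A *mode operator* is a sum of linear maps, each acting on a single mode. Fix $K$, and let $Q^\Sigma$ be the $\Sigma$-orthogonal projection onto its $\Sigma$-orthogonal complement. For mode operators $\xi$ and $\eta$, put

$$A_\xi=Q^\Sigma\xi|_K,\qquad R_{\xi\eta}=A_\xi^*A_\eta-A_\eta^*A_\xi ,$$

with adjoints taken in $\Sigma$. The $R_{\xi\eta}$ are the curvature operators of the transport in Lemma 2.

LEMMA 4. *If $f\in C^2(V)$ satisfies (8), then for $T\in K$,*

$$G'(T)A_\xi T=A_\xi G(T),\qquad \langle G(T),R_{\xi\eta}T\rangle_\Sigma=0 . \tag{9}$$

*Hence $f|_K$ is invariant under $\exp(sR_{\xi\eta})$ for all real $s$.*

PROOF. The subspace $e^{s\xi}K$ is Kronecker, so $e^{-s\xi}G(e^{s\xi}T)\in K$. Differentiation gives $Q^\Sigma G'(T)\xi T=A_\xi G(T)$. The Hessian $G'(T)$ is $\Sigma$-self-adjoint and preserves $K$, so it commutes with $Q^\Sigma$. This proves the first identity. Self-adjointness then gives $\langle A_\xi G(T),A_\eta T\rangle_\Sigma=\langle A_\xi T,A_\eta G(T)\rangle_\Sigma$, which is the second. □

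We record one family of curvature operators. Let $\xi=a\ell^\top$ and $\eta=a\ell'^\top$ act on mode $j$, where $a\notin K_j$ and $\ell,\ell'$ are independent as functionals on $K_j$. Write $\ell T$ for contraction in that mode. Then

$$\langle T,R_{\xi\eta}T'\rangle_\Sigma=\Gamma(\ell T,\ell'T')-\Gamma(\ell'T,\ell T'), \tag{10}$$

where $\Gamma(w,w')=\langle Q^\Sigma(a\otimes w),Q^\Sigma(a\otimes w')\rangle_\Sigma$ is positive definite. The kernel of this operator is $\{T\in K:\ell T=\ell'T=0\}$. We call it a *slab* in mode $j$.

If $\Sigma$ is separable on a Kronecker subspace of size $r+1$ containing $K$, we can choose $a$ in its $j$th factor, orthogonal to $K_j$ for that factor's inner product. Then (10) gives all infinitesimal rotations of $K_j$.

LEMMA 5. *Let $B$ be a nonempty proper set of modes, and abbreviate $a\otimes b$ to $ab$. Suppose that*

$$\|ab\|_\Sigma^2\,\langle a'b,ab'\rangle_\Sigma=\langle a'b,ab\rangle_\Sigma\,\langle ab,ab'\rangle_\Sigma \tag{11}$$

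*for all rank-one $a,a'\in V_B$ and $b,b'\in V_{B^c}$. Then $\Sigma=\Sigma_B\otimes\Sigma_{B^c}$.*

PROOF. Fix nonzero rank-one $a,a'$. Define a linear map $F$ by letting $a\otimes Fb$ be the $\Sigma$-projection of $a'b$ onto $a\otimes V_{B^c}$. By (11), every nonzero rank-one $b$ is an eigenvector of $F$. These arrays form a connected spanning set, and the eigenvalue is continuous on it. So $F$ is a scalar $c(a,a')$.

Put $\Sigma_{a'a}(b,b')=\langle a'b,ab'\rangle_\Sigma$. We have shown that $\Sigma_{a'a}=c(a,a')\Sigma_{aa}$. This form is symmetric, so it also equals $\Sigma_{aa'}=c(a',a)\Sigma_{a'a'}$. For $a'$ near $a$ the scalars are nonzero, and $\Sigma_{a'a'}\in\mathbb R\Sigma_{aa}$. This is a polynomial condition on the factors of $a'$, so it holds for all rank-one $a'$. Thus all the forms $\Sigma_{a''a'}$ are multiples of one form. □

5.2. *Proof for matrix predictors.* Parts 2 and 3 are proved here for every $u$. The array case of part 1 is proved in Section 6.

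PROOF OF THEOREM 3. *Part 1, for $u=2$.* Write $r$ for the common size. If $G(T)\in\mathbb RT$ throughout $\mathcal R_r$, for both parts of $\phi$, then every core is elliptical. Otherwise, a nonempty open set of subspaces $K$ contain points at which $G(T)$ and $T$ are independent. We show that $\Sigma$ is then separable. The conclusion will follow from Lemma 4 and (10).

Fix such a $K=\{\alpha\Theta\beta^\top:\Theta\in\mathbb R^{r\times r}\}$. Complete $\alpha,\beta$ to bases by matrices $\alpha_0,\beta_0$. Define the injective linear map

$$J(N_1,N_2)=Q^\Sigma(\alpha_0N_1\beta^\top+\alpha N_2\beta_0^\top).$$

Call a pair $(W,W')$ of $r\times r$ matrices *admissible* if $J(N_1,N_2)\mapsto J(N_1W,W'N_2)$ is $\Sigma$-self-adjoint. Admissible pairs form a linear space, closed under applying one polynomial to both members.

Choose the bases $\beta$ and $\alpha$ so that $x\mapsto J(e_1x^\top,0)$ and $x\mapsto J(0,xe_1^\top)$ are isometries from Euclidean $\mathbb R^r$. Both members of an admissible pair are then symmetric.

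Let $T=\alpha\Theta\beta^\top$ with $\Theta$ invertible, and write $G(T)=\alpha M\beta^\top$. Given $N_1,N_2$, take the mode operator $\xi T=\xi_1T+T\xi_2$ with

$$\xi_1\alpha=\alpha_0N_1\Theta^{-1},\qquad \beta^\top\xi_2=\Theta^{-1}N_2\beta_0^\top .$$

By (9), $G'(T)J(N_1,N_2)=J(N_1\Theta^{-1}M,M\Theta^{-1}N_2)$. Hence $(W,W')=(\Theta^{-1}M,M\Theta^{-1})$ is admissible.

The matrix $\Theta^\top\Theta W=\Theta^\top W'\Theta$ is symmetric, so $W$ commutes with $\Theta^\top\Theta$. Suppose that $\Theta=\sum_i\sigma_ix_iy_i^\top$ has distinct singular values and $M\notin\mathbb R\Theta$. Then $W=\sum_i\omega_iy_iy_i^\top$ and $W'=\sum_i\omega_ix_ix_i^\top$, with the $\omega_i$ not all equal. Applying a polynomial, we find a nonempty proper index set $I$ for which

$$(E_I,F_I)=\Big(\sum_{i\in I}y_iy_i^\top,\ \sum_{i\in I}x_ix_i^\top\Big)$$

is admissible.

Fix one such $\Theta$ and repeat the argument at $O_1\Theta O_2^\top$, for $(O_1,O_2)\in SO(r)^2$ near the identity. For each of these rotations, some $I$ makes $(O_2E_IO_2^\top,O_1F_IO_1^\top)$ admissible. Admissibility is an analytic condition, there are finitely many $I$, and $SO(r)^2$ is connected. So one $I$ works for all $(O_1,O_2)$.

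Subtracting two pairs with the same $O_1$ shows that $(vv^\top-v'v'^\top,0)$ is admissible for all orthonormal $v,v'$. Self-adjointness gives $J(zv^\top,0)\perp_\Sigma J(0,N_2)$ for every $z$. Hence $J(N_1,0)\perp_\Sigma J(0,N_2)$ for all $N_1,N_2$.

This says that the $\Sigma$-projections onto $\mathbb R^{p_1}\otimes K_2$ and $K_1\otimes\mathbb R^{p_2}$ commute. It holds on an open subset of the product of Grassmannians, and so everywhere by analyticity. An orthogonal projection that commutes with the projections onto several subspaces also commutes with the projection onto their intersection. Since $r<\min(p_1,p_2)$, commutation therefore persists when $K_1$ and $K_2$ are lines. This gives (11), and Lemma 5 applies.

*Part 2.* Let $T\in K$ and let $N$ have rank one. Choose a Kronecker subspace $K^+$ of size $r+2$ containing $K$ and $N$. The $\Sigma$-projection of $G(T)$ onto $K^+$ is the gradient of $f|_{K^+}$. It is fixed by every product of block rotations that fix the $K_B$ pointwise. Each $K_B$ has codimension at least two in $K_B^+$, so the common fixed space is $K$. Thus $Q^\Sigma G(T)\perp_\Sigma N$. Rank-one arrays span $V$, and (8) follows.

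*Part 3.* With one block, part 1 and (8) give $G(T)\in\mathbb RT$ on $\mathcal R_r$. This is linearity at each line in $\mathcal R_r$, and it implies (8). □

5.3. *Second-order methods.* The corresponding class for folded-SAVE and folded-DR is much smaller.

THEOREM 4. *For any $u$ and any $r$ with $1\le r_j<p_j$, folded-SAVE, or equivalently folded-DR, is unbiased at level $r$ if and only if*

$$\phi(T)\exp(\|T\|_\Sigma^2/2)-1$$

*vanishes on $\mathcal R_r$ together with its first and second derivatives. In particular, unbiasedness forces every core of size $r$ to be normal.*

PROOF. Let $Y$ be a one-to-one function of $P_KX$, and let $v\perp_\Sigma K$. Unbiasedness gives $\operatorname{var}(\langle v,X\rangle\mid P_KX)=\|v\|_\Sigma^2$. Taking expectations gives $E(\langle v,X\rangle\mid P_KX)=0$. Conversely, these are the linearity and constant variance conditions at $K$, which imply unbiasedness.

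Let $f$ be the real or imaginary part of the displayed function. By uniqueness of Fourier transforms, the two conditions say that $\partial_vf=\partial_v^2f=0$ on $K$ for all $v\perp_\Sigma K$. This proves sufficiency.

For necessity, they give (8) and $Q^\Sigma G'(T)Q^\Sigma=0$ on $K$. By (9), $A_\xi G(T)=0$ for every $\xi$. Taking $\xi=a\ell^\top$ on the first mode, with $a\notin K_1$ and $\ell$ arbitrary, gives $G(T)=0$. Hence $f=f(0)=0$ on $K$, and $G'(T)$ annihilates $K$. Together with self-adjointness and $Q^\Sigma G'(T)Q^\Sigma=0$, this gives $G'(T)=0$. □

**6. Array-valued predictors.** It remains to prove part 1 of Theorem 3 for arrays. Following the holonomy construction of Ambrose and Singer (1953), we transport all curvature operators to one subspace. We choose it so that $\Sigma$ is separable there, by an argument of Knill, Laflamme and Viola (2000).

LEMMA 6. *For all $u$ and $k$ there is $p_0$ such that, if every $p_j\ge p_0$, then $\Sigma$ is separable on some Kronecker subspace of size $(k,\ldots,k)$.*

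PROOF. Consider bilinear forms $F_1,\ldots,F_N$ on $\mathbb R^p$. Put $M=(k-1)(N+1)+1$ and suppose $p\ge(2N+1)M$. We can successively choose orthonormal $v_1,\ldots,v_M$ with $F_a(v_i,v_l)=0$ whenever $i\ne l$.

By Tverberg's (1966) theorem, the $M$ points $(F_a(v_i,v_i))_{a\le N}$ can be split into $k$ groups whose convex hulls share a point. Let $\mu_i$ be the corresponding convex weights, and form $\sum_i\mu_i^{1/2}v_i$ within each group. On the span of these $k$ orthonormal vectors, every $F_a$ is a multiple of the Euclidean inner product.

Now use induction on $u$. Restrict modes $2,\ldots,u$ to subspaces of the dimension required for $u-1$ modes. Apply the preceding argument to the forms $(v,v')\mapsto\langle v\otimes w,v'\otimes w'\rangle_\Sigma$, where $w,w'$ run over a basis of their product. This splits off the first mode, and the induction hypothesis applies to the rest. □

PROOF OF THEOREM 3, PART 1, FOR ARRAYS. By Lemma 6, choose $K^0$ of size $r$ inside a Kronecker subspace of size $r+1$ on which $\Sigma$ is separable. Give $K^0$ a $\Sigma$-orthonormal product basis.

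With a constant response, Lemma 2 transports $K^0$ to any Kronecker subspace $K$ of size $r$ by an isometry $\Pi$ that preserves $\phi$. Let $\mathfrak h$ be the Lie algebra generated by all the operators $\Pi^{-1}R_{\xi\eta}\Pi$. By Lemma 4, $\phi|_{K^0}$ is invariant under $\exp\mathfrak h$. By (10), $\mathfrak h$ contains $\bigoplus_j\mathfrak{so}(K_j^0)$.

*Step 1: the algebra is determined by a partition.* The matrices on $K_j^0$ split into scalar, skew and traceless symmetric parts. As $r_j\ge5$, these are inequivalent, absolutely irreducible modules for $\mathfrak{so}(K_j^0)$. Their $3^u$ tensor products are therefore inequivalent and irreducible, and $\mathfrak h$ is a sum of some of them. The *support* of a product is the set of modes with a nonscalar factor.

Suppose that $\mathfrak h$ contains a product with support $B$. Let $E_{ab}$ denote matrix units, and choose signs according to the type of each factor. Then $\mathfrak h$ contains

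$$\Big[\bigotimes_{j\in B}(E_{12}\pm E_{21}),\ \bigotimes_{j\in B}(E_{23}\pm E_{32})\Big]=\bigotimes_{j\in B}E_{13}-\bigotimes_{j\in B}E_{31}.$$

Conjugating by rotations of the modes gives the infinitesimal rotation of any two coordinate arrays of $K_B^0$ whose indices differ in every mode. These pairs form a connected graph, so they generate $\mathfrak{so}(K_B^0)$.

If two supports $B,B'$ meet in a nonempty set $C$, use

$$[\sigma\otimes x\otimes I,\ I\otimes y\otimes\sigma']=\sigma\otimes[x,y]\otimes\sigma'.$$

Here $x,y\in\mathfrak{so}(K_C^0)$, and $\sigma,\sigma'$ are products of traceless symmetric matrices on $B\setminus C$ and $B'\setminus C$. The brackets $[x,y]$ span $\mathfrak{so}(K_C^0)$, so $B\cup B'$ is also a support. The maximal supports thus form a partition $\pi'$, and

$$\mathfrak h=\bigoplus_{B\in\pi'}\mathfrak{so}(K_B^0).$$

*Step 2: $\Sigma$ factorizes over $\pi'$.* Let $B\in\pi'$ be a proper block. Take $K$ near $K^0$ and transport along a short path. Let $N$ be a slab of $K$ in a mode $j\in B$. By (10), $\Pi^{-1}N$ is the kernel of some $z\in\mathfrak h$ close to a unit infinitesimal plane rotation of $K_j^0$. The closeness is uniform over slabs, by compactness.

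Write $z=z_B\otimes I+I\otimes z'$, with both terms skew. Then $z'$ is near zero. Exactly $k=(1-2/r_j)\dim K_B^0$ eigenvalues of $z_B$ are near zero, and the others are near $\pm i$. The eigenvalues of $z$ are the pairwise sums of those of $z_B$ and $z'$, and its kernel has dimension $k\dim K^0_{B^c}$. Hence each of the $k$ small eigenvalues cancels every eigenvalue of $z'$. So the real skew operator $z'$ has only one eigenvalue, and is zero. It follows that

$$\Pi^{-1}N=(\ker z_B)\otimes K^0_{B^c}.$$

The same argument applies to slabs in modes outside $B$, with the roles of $B$ and $B^c$ exchanged.

For nonzero rank-one $a\in K_B$ and $b\in K_{B^c}$, the subspaces $a\otimes K_{B^c}$ and $K_B\otimes b$ are intersections of slabs. Their images under $\Pi^{-1}$ therefore have the forms $M\otimes K^0_{B^c}$ and $K_B^0\otimes M'$, whose projections commute. Since $\Pi$ is an isometry, (11) holds for all rank-one $a,a'\in K_B$ and $b,b'\in K_{B^c}$.

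As $K$ varies near $K^0$, this covers an open set of the vector factors of $a,a',b,b'$. The identity is polynomial, so it holds everywhere. By Lemma 5, $\Sigma$ factorizes over $\pi'$.

*Step 3: conclusion.* Because $\Sigma$ factorizes over $\pi'$, every transport is the tensor product of the transports within its blocks. The invariance of $\phi|_{K^0}$ under block rotations therefore passes to every $K$ of size $r$. The partition $\pi$ refines $\pi'$, so its block rotations are among these. Every core of size $r$ is thus $\pi$-elliptical. □

The results have three limitations. The estimator requires a search over pilots, and we make no claim that it can be computed in polynomial time. The rate is sharp in $n$ and the $p_j$, but we have not optimized its dependence on $r$ or $\kappa$. For $u\ge3$, the number $p_0$ from Lemma 6 is large, and the classification remains open for smaller arrays and when some $r_j<5$.
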